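\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,times}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\aspic}{ASPIC$^{+}$}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\To}{\Rightarrow}
\newcommand{\vsim}{\mathrel{|\kern-.4em\sim}}
\newcommand{\Cn}{\mathtt{Cn}}
\newcommand{\Th}{\mathtt{Th}}
\newcommand{\just}{\mathtt{Just}}
\newcommand{\atoms}{\mathtt{Atoms}}
\newcommand{\Fr}{\mathit{Fr}}
\newcommand{\qu}{\mathit{qu}}

\begin{document}
\title{A cumulative and crash-resistant semantics for\\ classical \aspic\ without preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether argument-based reasoning can satisfy both the axioms of cumulative inference of Kraus, Lehmann and Magidor and the five rationality postulates: closure, direct and indirect consistency, non-interference and crash-resistance. We consider \aspic\ over classical propositional logic, with rebuttals and undercuts and without preferences. Each defeasible rule has its own atom as a name, ordinary premises are written as defeasible rules, and the antecedents of the consequence relation are added as axioms. In this setting the answer is positive, and no argument or attack has to be changed. We define a single-extension semantics that depends only on the attack graph, contains the grounded extension, lies within every stable extension, and satisfies both sets of requirements. The extension need not be admissible, and this is unavoidable. We also prove two impossibility results. No consistent cumulative formalism that retains the grounded conclusions satisfies a directional form of non-interference. No consistent cumulative semantics on the defeat graph that is closed under sub-arguments can use a preference to settle a conflict between two named defaults for $p$ and $\neg p$.
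\end{abstract}

\section{Introduction}

Two lists of requirements are used to judge systems of defeasible reasoning. Argumentation has the rationality postulates: closure and consistency \cite{CA07}, later joined by non-interference and crash-resistance \cite{CCD12,Wu12}. Non-monotonic logic has the axioms of cumulative inference \cite{Gab85,KLM90}. Their central demand is that recording a conclusion as a fact should not change what else follows. Li, Oren and Parsons \cite{LOP17} compared the two lists for \aspic\ \cite{MP13}. They asked whether \aspic\ can be strengthened in a sensible way, and left the relation between the axioms and the two later postulates for future work.

The difficulty appears once the strict rules include classical logic. Arguments for $p$ and for $\neg p$ then combine into an argument for anything, and so attack every defeasible argument. The grounded semantics remains cumulative, but one unresolved conflict destroys all its defeasible conclusions. The preferred semantics suffers from the same contamination when rules can be undercut \cite{Cam05}. The established remedies change the arguments, the strict rules or the attacks \cite{WP15,GP14,HS17,DM20,CF26}. They aim at the rationality postulates only, and we show that the most direct of them, deleting inconsistent arguments, loses cumulativity.

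In this paper we show that, for \aspic\ without preferences, a change of semantics is enough to satisfy both lists (Theorem~\ref{thm:main}). The idea is to disregard an attack by a self-defeating set of rules, provided that the attacked rule has no influence on that self-defeat. The set continues to block whatever it depends on. We then show that the natural ways of asking for more all fail (Section~\ref{sec:limits}).

\section{\aspic\ Argumentation Framework}

Let $\lang$ be the language of classical propositional logic over a countably infinite set of atoms, with material implication $\supset$ and consequence operator $\Cn$. Two formulas \emph{contradict} each other if one is the negation of the other.

\begin{definition}\label{def:theory}
A \emph{theory} is a tuple $AT=\langle\K,\R_0,\R_d,n\rangle$ where:
\begin{itemize}
\item $\K\subseteq\lang$ is a set of axioms.
\item $\R_0$ is a set of rules $\phi_1,\dots,\phi_k\to\phi$. The \emph{strict rules} of $AT$ are those in $\R_0$ together with all classically valid rules of this form.
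\item $\R_d$ is a set of \emph{defeasible rules} $\phi_1,\dots,\phi_k\To\phi$, with $k\geq0$. We call $\phi$ the \emph{head}.
\item $n$ assigns distinct atoms to the defeasible rules as their \emph{names}. Neither $n(r)$ nor $\neg\neg n(r)$ is the head of a defeasible rule.
\end{itemize}
\end{definition}

These sets may be infinite, and $\R_0$ need not be closed under transposition. Names may occur anywhere else; in particular $\neg n(r)$ may be a head. An ordinary premise $\phi$ is written as a rule ${}\To\phi$ with a new name. Rules with different names count as different rules. We write $AT+\phi$ for the result of adding $\phi$ to $\K$, and $\atoms(AT)$ for the atoms that occur in $\K$, $\R_0$, $\R_d$ or as names.

\begin{definition}
An \emph{argument} is a finite derivation tree built from the axioms by strict and defeasible rules. Its conclusion is its root, its \emph{top rule} is the last rule applied, and its \emph{sub-arguments} are its subtrees. An argument $x$ \emph{attacks} $y$ if $y$ uses a defeasible rule $r$ such that the conclusion of $x$ contradicts the head of $r$ (a rebuttal) or $n(r)$ (an undercut). The resulting graph is the \emph{framework} of $AT$.
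\end{definition}

This is the standard construction \cite{MP13}, with restricted rebuttal and with every attack counting as a defeat. Preferences appear only in Section~\ref{sec:pref}.

For $S\subseteq\R_d$, let $\Th(S)$ be the set of conclusions of arguments whose defeasible rules all lie in $S$. It is the least superset of $\K$ closed under $\Cn$ and the rules in $\R_0\cup S$. The theory is \emph{consistent} if $\Th(\emptyset)\neq\lang$.

We use the notions of \cite{Dung95}. A set $E$ of arguments \emph{defends} $y$ if it attacks every attacker of $y$. A conflict-free set is \emph{admissible} if it defends its members, \emph{complete} if it is admissible and contains all that it defends, and \emph{stable} if it attacks every argument outside it. The \emph{grounded} extension is the least set containing all that it defends.

\begin{definition}
A \emph{semantics} assigns to every framework a set of \emph{extensions} (sets of arguments), in a way that is invariant under graph isomorphisms. The set $\just(AT)$ of \emph{justified conclusions} consists of the formulas for which every extension of the framework of $AT$ contains an argument.
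\end{definition}

\section{Axiomatic Reasoning and \aspic}

Given a background theory $AT$, we write $\alpha\vsim\beta$ if $\beta\in\just(AT+\alpha)$. The antecedent must be added as an axiom, since Reflexivity fails for an antecedent that can be defeated \cite{LOP17}. Table~\ref{tab:axioms} states the five axioms of cumulative reasoning as conditions on $\just$. We call $\just$ \emph{cumulative} if they hold for all theories. They then yield the axioms of \cite{KLM90} for $\vsim$, with $\alpha\wedge\beta$ on the left read as the addition of both formulas.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Abbr.} & \textbf{Condition} & \textbf{Name}\\
\hline
Ref & $\alpha\in\just(AT+\alpha)$ & Reflexivity\\
LLE & if $\Cn(\alpha)=\Cn(\beta)$ then $\just(AT+\alpha)=\just(AT+\beta)$ & Left Logical Equivalence\\
RW & if $\alpha\in\just(AT)$ and $\alpha\to\beta$ is strict then $\beta\in\just(AT)$ & Right Weakening\\
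Cut & if $\beta\in\just(AT)$ then $\just(AT+\beta)\subseteq\just(AT)$ & Cut\\
CM & if $\beta\in\just(AT)$ then $\just(AT)\subseteq\just(AT+\beta)$ & Cautious Monotonicity\\
\hline
\end{tabular}
\caption{The axioms of cumulative reasoning.}
\label{tab:axioms}
\end{table}

Two theories are \emph{disjoint} if they have no atom in common. The rationality postulates concern consistent theories, and read as follows.
\begin{itemize}
\item \emph{Closure.} Each extension is closed under sub-arguments, and its conclusions are closed under the strict rules.
\item \emph{Direct and indirect consistency.} Neither $\just(AT)$, nor the conclusions of an extension, nor the closures of these sets under strict rules, contain contradictory formulas.
\item \emph{Non-interference.} If $AT_1$ and $AT_2$ are disjoint, then $\just(AT_1\cup AT_2)$ and $\just(AT_1)$ contain the same formulas over $\atoms(AT_1)$.
\item \emph{Crash-resistance.} No theory $AT$ that omits an atom has $\just(AT\cup AT')=\just(AT)$ for all $AT'$ disjoint from it.
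\end{itemize}

\begin{theorem}\label{thm:main}
There is a semantics that assigns to each framework $F$ a single extension $\qu(F)$, with the following properties.
\begin{enumerate}
\item For every framework, $\qu(F)$ is conflict-free, contains every argument that it defends, includes the grounded extension, and is included in every stable extension.
\item On the theories of Definition~\ref{def:theory}, without preferences, $\just$ is cumulative.
\item On the consistent theories among these, all five rationality postulates hold.
\end{enumerate}
\end{theorem}

The three parts are proved in Sections~\ref{sec:sem}, \ref{sec:cum} and~\ref{sec:post} respectively.

\section{The Quarantine Semantics}\label{sec:sem}

We first work with attacks from sets of points to points, as in \cite{NP06}. The points can be thought of as defeasible rules. Section~\ref{sec:abstract} explains how to find them in a graph.

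\subsection{Quarantines}

\begin{definition}
A \emph{system} is a pair $(P,\Gamma)$, where $\Gamma:2^P\to2^P$ and, for all $S$, the set $\Gamma(S)$ is the union of $\Gamma(S_0)$ over the finite $S_0\subseteq S$. We say that $S$ \emph{attacks} $t$ if $t\in\Gamma(S)$. The system is \emph{reduced} if $\Gamma(\emptyset)=\emptyset$. Its \emph{reduct} at $G\subseteq P$ is the reduced system $(O_G,\Delta_G)$ given by
\[
O_G=P\setminus(G\cup\Gamma(G)),\qquad \Delta_G(S)=\Gamma(G\cup S)\cap O_G .
\]
\end{definition}

\begin{definition}\label{def:quar}
Let $(O,\Delta)$ be reduced. Let $\Q$ be a set of pairs $(X,Z)$ with $X$ finite and non-empty and $X\subseteq Z\subseteq\Delta(X)$. We call $X$ a \emph{source} and $Z$ a \emph{zone} of $\Q$. A set $S\subseteq O$ is \emph{$\Q$-clean} if it includes no source. We call $\Q$ a \emph{quarantine} if
\begin{equation}\label{eq:quar}
\Delta(S)\cap Z\subseteq\Delta(S\cap Z)\qquad\text{for every zone $Z$ and every $\Q$-clean $S$.}
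\end{equation}
A point $t\in O$ is \emph{safe} if there is a quarantine $\Q$ such that $t$ lies in no zone and no $\Q$-clean set attacks $t$.
\end{definition}

Thus a source attacks the whole of its zone, including itself, and clean attacks on a zone come from inside it. The empty quarantine shows that unattacked points are safe.

A union of quarantines is a quarantine, since it has fewer clean sets. So there is a greatest quarantine, and \emph{clean} without qualification refers to it. A \emph{core} is a minimal set that is not clean. For a core $X$, let $Z(X)$ be the intersection of all zones paired with $X$ in the greatest quarantine. Let $\Q^\circ$ be the set of pairs $(X,Z(X))$, and let $\Fr$, the set of \emph{frozen} points, be the union of the sets $Z(X)$.

\begin{lemma}\label{lem:basic}
$\Q^\circ$ is a quarantine, and the $\Q^\circ$-clean sets are the clean sets. Moreover:
\begin{enumerate}
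\item[(a)] $S$ is clean iff $S\cap\Fr$ is clean.
\item[(b)] If $S$ is clean then $\Delta(S)\cap\Fr\subseteq\Delta(S\cap\Fr)$.
\item[(c)] $t$ is safe iff $t\notin\Fr$ and no clean set attacks $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sources are finite, so every set that is not clean includes a core. Condition~(\ref{eq:quar}) says that every clean minimal attacker of a point of $Z$ is a subset of $Z$, and this is preserved by intersections of zones. The first sentence follows, and so do (a), (b) and the ``if'' part of (c).

Let $\Q$ witness that $t$ is safe. Clean sets are $\Q$-clean, so none attacks $t$. Suppose $t\in Z(X)$ for a core $X$. Then $X$ attacks $t$, so it includes a source of $\Q$. By minimality this source is $X$. Its zone in $\Q$ includes $Z(X)$ and hence contains $t$, a contradiction.
\end{proof}

The next lemma is the main step. It says that when unfrozen points are accepted, or are removed from the attacks that need them, safe points stay safe and frozen points stay frozen.

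\begin{lemma}\label{lem:transfer}
Let $(O,\Delta)$ and $(O',\Delta')$ be reduced, with frozen sets $\Fr$ and $\Fr'$. Suppose that $O'\subseteq O$, and that some $N\subseteq O\setminus\Fr$ satisfies
\[
O\setminus O'\subseteq N\cup\Delta(N),\qquad
\Delta(S)\cap O'\subseteq\Delta'(S)\subseteq\Delta(S\cup N)\quad\text{for all }S\subseteq O'.
\]
Then every safe point of $(O,\Delta)$ that lies in $O'$ is safe in $(O',\Delta')$, and $\Fr\subseteq\Fr'$.
\end{lemma}
\begin{proof}
Unless stated otherwise, ``clean'', ``core'', $Z(X)$ and $\Q^\circ$ refer to $(O,\Delta)$. By Lemma~\ref{lem:basic}(a,b), $N$ is clean and $\Delta(N)\cap\Fr\subseteq\Delta(\emptyset)=\emptyset$. Hence $\Fr\subseteq O'$. If $S\subseteq O'$ is clean then so is $S\cup N$, and $\Delta(S\cup N)\cap\Fr\subseteq\Delta(S\cap\Fr)\subseteq\Delta(S)$. Therefore
\begin{equation}\label{eq:same}
\Delta'(S)\cap\Fr=\Delta(S)\cap\Fr\qquad\text{for clean }S\subseteq O'.
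\end{equation}

\textbf{[Safe points]} We have $Z(X)\subseteq\Delta(X)\cap O'\subseteq\Delta'(X)$ for each core $X$. With (\ref{eq:same}), this makes $\Q^\circ$ a quarantine of $(O',\Delta')$. A safe point $t$ lies in none of its zones. For clean $S\subseteq O'$ we have $t\notin\Delta(S\cup N)$, so $t\notin\Delta'(S)$. Thus $t$ is safe in $(O',\Delta')$ if it lies in $O'$.

\textbf{[Frozen points]} Let $\Q'$ be the greatest quarantine of $(O',\Delta')$, so that $\Q^\circ\subseteq\Q'$. Let $\Q$ consist of $\Q^\circ$ and the following pairs:
\begin{enumerate}
\item[(i)] $(X,Z'\cap\Fr)$, where $(X,Z')\in\Q'$ and $X$ is a clean subset of $\Fr$;
\item[(ii)] $(X,Z'\cap Z(X))$, where $(X,Z')\in\Q'$ and $X$ is a core.
\end{enumerate}
We claim that $\Q$ is a quarantine of $(O,\Delta)$. Each source attacks its zone, by (\ref{eq:same}) in case (i) and because $Z(X)\subseteq\Delta(X)$ in case (ii). Let $S$ be $\Q$-clean. Then $S$ is clean, so (\ref{eq:quar}) holds for the zones of $\Q^\circ$. Also $S\cap\Fr$ is $\Q'$-clean, since a source of $\Q'$ inside it would be a source of kind (i).

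Consider a zone $Z'\cap Y$ of kind (i) or (ii), where $Y$ is $\Fr$ or $Z(X)$, and let $t\in\Delta(S)\cap Z'\cap Y$. By Lemma~\ref{lem:basic}, $t\in\Delta(S\cap Y)$. By (\ref{eq:same}), $t\in\Delta'(S\cap Y)$. As $\Q'$ is a quarantine, $t\in\Delta'(S\cap Y\cap Z')$. By (\ref{eq:same}) again, $t\in\Delta(S\cap Y\cap Z')$. This proves the claim.

So $\Q$ is included in the greatest quarantine of $(O,\Delta)$. Its sources are then not clean, and there are no pairs of kind (i). Now let $X$ be a core. It is a source of $\Q'$. Its proper subsets are clean subsets of $\Fr$, so none of them is a source of $\Q'$. Hence $X$ is a core of $(O',\Delta')$. The pairs of kind (ii) show that $Z(X)\subseteq Z'$ whenever $(X,Z')\in\Q'$. Therefore $Z(X)\subseteq\Fr'$.
\end{proof}

The \emph{restriction} of a system $(P,\Gamma)$ to $M\subseteq P$ is the system on $M$ given by $S\mapsto\Gamma(S)\cap M$.

\begin{lemma}\label{lem:restrict}
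Let $(O,\Delta)$ be reduced and $t\in M\subseteq O$. If $t$ is safe, then it is safe in the restriction to $M$. The converse holds if $\Delta(S)=\Delta(S\cap M)$ for all $S$.
\end{lemma}
\begin{proof}
Let $\Q$ witness that $t$ is safe. The pairs $(X,Z\cap M)$ with $(X,Z)\in\Q$ and $X\subseteq M$ have the same clean subsets of $M$ as $\Q$. So they form a quarantine of the restriction, and witness that $t$ is safe there. Under the extra hypothesis, a witness for the restriction is itself a witness for $(O,\Delta)$, because $S\cap M$ is clean for it whenever $S$ is.
\end{proof}

\subsection{Runs}

Fix a system $(P,\Gamma)$. A point is \emph{safe at} $G$ if it is safe in the reduct at $G$. We write $\Fr_G$ for the frozen set of that reduct.

\begin{definition}
A \emph{run} is an increasing sequence $(G_\alpha)_{\alpha\le\lambda}$ of subsets of $P$, indexed by ordinals, in which all points of $G_{\alpha+1}\setminus G_\alpha$ are safe at $G_\alpha$ and unions are taken at limits. It is \emph{complete} if $G_0=\emptyset$ and no point is safe at $G_\lambda$.
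\end{definition}

Write $G\sqsubseteq H$ if $G\subseteq H$ and $H\setminus G\subseteq O_G\setminus\Fr_G$.

\begin{lemma}\label{lem:run}
\begin{enumerate}
\item[(a)] If $G\sqsubseteq H$ then $\Fr_G\subseteq\Fr_H$. Each point safe at $G$ lies outside $\Gamma(H)$, and either belongs to $H$ or is safe at $H$.
\item[(b)] In any run, $G_\alpha\sqsubseteq G_\beta$ whenever $\alpha\le\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the set $N=H\setminus G$ is clean in the reduct at $G$, so $\Gamma(H)$ contains no point safe at $G$. The rest is Lemma~\ref{lem:transfer} for the reducts at $G$ and $H$, since $\Delta_H(S)=\Delta_G(S\cup N)\cap O_H$. For (b), use induction on $\beta$. Points safe at $G_\beta$ lie in $O_{G_\beta}\setminus\Fr_{G_\beta}$, which is included in $O_{G_\alpha}\setminus\Fr_{G_\alpha}$ by (a). Limit stages are immediate.
\end{proof}

\begin{proposition}\label{prop:core}
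Complete runs exist, and they all end in the same set $G^*=G^*(\Gamma)$. Moreover:
\begin{enumerate}
\item[(a)] $G^*\cap\Gamma(G^*)=\emptyset$.
\item[(b)] If $\Gamma(S)=P\setminus S$ then $G^*\subseteq S$.
\item[(c)] If $\Gamma(S)=\Gamma(S\cap M)$ for all $S$, then the complete runs of the restriction to $M$ end in $G^*\cap M$.
\item[(d)] If $(P,\Gamma')$ is a system with $\Gamma(S)\subseteq\Gamma'(S)\subseteq\Gamma(S\cup G^*)$ for all $S$, then $G^*(\Gamma')=G^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
Adding safe points for as long as there are any gives a complete run. Let $(G_\alpha)$ and $(H_\beta)$ be complete runs ending in $G$ and $H$. We show $H_\beta\subseteq G$ by induction; only the successor step needs an argument. Suppose $H_\beta\subseteq G$. From $G_\alpha\sqsubseteq G$ we get $G_\alpha\sqsubseteq G_\alpha\cup H_\beta$. By Lemma~\ref{lem:run}(a), the sets $G_\alpha\cup H_\beta$ form a run from $H_\beta$ to $G$, and so $H_\beta\sqsubseteq G$. A point safe at $H_\beta$ is therefore in $G$ or safe at $G$, and the latter is impossible. Thus $H\subseteq G$, and $H=G$ by symmetry.

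\textbf{[a]} Each $t\in G^*$ is safe at some $G_\alpha\sqsubseteq G^*$, so $t\notin\Gamma(G^*)$.

\textbf{[b]} Suppose $G_\alpha\subseteq S$. Then $S\setminus G_\alpha$ is a subset of $O_{G_\alpha}$ that attacks none of its own points in the reduct, so it is clean. Points safe at $G_\alpha$ therefore lie outside $\Gamma(S)$, that is, in $S$. The claim follows by induction.

\textbf{[c]} The reduct of the restriction at $G_\alpha\cap M$ is the restriction to $O_{G_\alpha}\cap M$ of the reduct at $G_\alpha$. By Lemma~\ref{lem:restrict}, $(G_\alpha\cap M)$ is a complete run of the restriction.

\textbf{[d]} Let $(O,\Delta)$ and $(O',\Delta')$ be the reducts of $\Gamma$ and $\Gamma'$ at $G_\alpha$, and let $N=G^*\setminus G_\alpha$. Then $N\subseteq O\setminus\Fr_{G_\alpha}$ and $O'\subseteq O$. Also $O\setminus O'\subseteq\Gamma(G^*)\cap O=\Delta(N)$, and $\Delta(S)\cap O'\subseteq\Delta'(S)\subseteq\Delta(S\cup N)$ for $S\subseteq O'$. The points of $G_{\alpha+1}\setminus G_\alpha$ lie in $O'$ by (a), so they are safe in $(O',\Delta')$ by Lemma~\ref{lem:transfer}. Hence $(G_\alpha)$ is a run for $\Gamma'$. It is complete because $\Gamma$ and $\Gamma'$ agree on supersets of $G^*$.
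\end{proof}

\subsection{Abstract Frameworks}\label{sec:abstract}

For an argument $x$ of a framework $F$, let $x^+$ be the set of arguments that it attacks. The non-empty sets of this form are the \emph{out-sets}. An out-set is \emph{irreducible} if it is not a union of out-sets properly included in it. A \emph{part} of $x^+$ is an irreducible out-set $U\subseteq x^+$ with a member that lies in no other irreducible out-set included in $x^+$.

The \emph{targets} of $x$ are the parts of $x^+$ if their union is $x^+$. Otherwise $x^+$ is the only target. Let $P_F$ be the set of all targets of arguments, and let $v(y)=\{U\in P_F\mid y\in U\}$. By construction, $x$ attacks $y$ iff some target of $x$ belongs to $v(y)$.

\begin{definition}
Suppose that each argument of $F$ lies in finitely many out-sets. For $S\subseteq P_F$, let $\Gamma_F(S)$ be the set of targets of arguments $x$ with $v(x)\subseteq S$. The \emph{quarantine extension} of $F$ is
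\[
\qu(F)=\{\,y\mid v(y)\subseteq G^*(\Gamma_F)\,\}.
\]
For all other frameworks, $\qu(F)$ is the grounded extension.
\end{definition}

The first case covers all finite frameworks. It also covers the framework of every theory: there $x^+$ depends only on the conclusion of $x$, and each argument is attacked by only finitely many conclusions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The grounded extension has the stated properties \cite{Dung95}, so consider the first case. Write $\Gamma=\Gamma_F$. The set $\qu(F)$ is conflict-free by Proposition~\ref{prop:core}(a).

Let $y\notin\qu(F)$ and choose $U\in v(y)\setminus G^*$. Either $U\in\Gamma(G^*)$, or $U$ lies in $O_{G^*}$ and is not safe. In both cases $U\in\Gamma(G^*\cup O_{G^*})$. So $y$ has an attacker $x$ with $v(x)\subseteq G^*\cup O_{G^*}$. This set is disjoint from $\Gamma(G^*)$, so $\qu(F)$ does not attack $x$. Hence $\qu(F)$ contains all that it defends, and so includes the grounded extension.

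Let $E$ be stable, and let $S$ consist of the members of $P_F$ that are targets of no argument in $E$. Then $E=\{x\mid v(x)\subseteq S\}$, so $\Gamma(S)=P_F\setminus S$. Proposition~\ref{prop:core}(b) gives $\qu(F)\subseteq E$.
\end{proof}

\section{Axioms and Consequences in \aspic}\label{sec:cum}

In this section and the next, $\just$ refers to the quarantine semantics.

\subsection{Justified Conclusions}

A theory has a system $(\R_d,\Gamma_{AT})$, in which $r\in\Gamma_{AT}(S)$ iff $\Th(S)$ contains a formula contradicting the head or the name of $r$. Note that $\Gamma_{AT}(S)=\R_d$ if $\Th(S)=\lang$. We show that the attack graph reveals enough of this system to determine the justified conclusions.

\begin{proposition}\label{prop:decode}
$\just(AT)=\Th(G^*(\Gamma_{AT}))$.
\end{proposition}
\begin{proof}
Let $F$ be the framework of $AT$ and write $\Gamma=\Gamma_{AT}$. Let $A=\R_d\setminus\Gamma(\R_d)$ be the set of rules that are never attacked. Let $D$ be the set of the other defeasible rules that some argument uses. For $r\in D$, let $U_r$ be the set of arguments using $r$. For an argument $x$, let $D(x)$ be the set of rules in $D$ whose head or name its conclusion contradicts. Thus $x^+=\bigcup_{r\in D(x)}U_r$. By the conditions on names, if the conclusion of $x$ contradicts $n(r)$ then $D(x)\subseteq\{r\}$.

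\textbf{[Irreducible out-sets]} Each $r\in D$ has an undercutter. Indeed, if there is an argument contradicting its head, then $\Th(\R_d)=\lang$, because $r$ is used. So each $U_r$ is an out-set, and each irreducible out-set is some $U_r$. Choose an argument $y$ with top rule $r$ and no other occurrence of $r$. If $y\in U_s$ with $s\ne r$, then $y$ has a sub-argument that uses $s$ and not $r$, so $U_s\not\subseteq U_r$. Hence the sets $U_r$ are distinct and irreducible.

\textbf{[Targets]} If $U_s$ is a part of $x^+$ then $s\in D(x)$, since otherwise $U_s$ is covered by other irreducible out-sets included in $x^+$. Call $y\in x^+$ \emph{first} if none of its proper sub-arguments is in $x^+$. The top rule $r$ of a first argument $y$ is in $D(x)$. If $y\in U_s\subseteq x^+$, then any sub-argument of $y$ with top rule $s$ is in $x^+$, so it is $y$, and $s=r$. Thus $U_r$ is a part of $x^+$. Every member of $x^+$ has a first sub-argument, so the parts cover $x^+$ and are the targets of $x$. Identifying $U_r$ with $r$, we obtain $P_F=D$, and $v(y)$ is the set of rules in $D$ that $y$ uses.

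Call $r$ \emph{idle} if $\Th(S)=\Th(S\setminus\{r\})$ for all $S$. We claim that if $r\in D(x)$ is not a target of $x$, then $r$ is idle. An argument $y$ with top rule $r$ is in $x^+$ but is not first. So it has a first sub-argument $y'$, with a top rule $s\in D(x)$ different from $r$, and $y'$ does not use $r$. As $D(x)$ has two members, the conclusion of $x$ contradicts the heads of both $r$ and $s$. These heads are therefore equivalent, and $y$ can be replaced by $y'$ followed by one strict step. Doing this for all maximal sub-arguments with top rule $r$ eliminates $r$ from any argument, and introduces no new defeasible rule. The claim follows.

\textbf{[Comparison]} Let $M$ be the set of rules outside $A$ that are not idle. Unused rules are idle, so $M\subseteq D$. As arguments are finite, idle rules can be removed one at a time, and so
\begin{equation}\label{eq:idle}
\Th(S\cup A)=\Th((S\cap M)\cup A)\qquad\text{for all }S\subseteq\R_d .
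\end{equation}
Define a system on $\R_d\setminus A$ by $\Gamma_A(S)=\Gamma(S\cup A)$. The points of $A$ are safe at $\emptyset$, and the reduct of $\Gamma$ at $A\cup G$ is the reduct of $\Gamma_A$ at $G$. Hence $G^*(\Gamma)=A\cup G^*(\Gamma_A)$.

Both $\Gamma_A(S)$ and $\Gamma_F(S)$ are determined by $\Th(S\cup A)$, so by (\ref{eq:idle}) they depend only on $S\cap M$. By the previous step, a rule in $M$ is a target of $x$ iff it is in $D(x)$. So the two systems have the same restriction to $M$. Proposition~\ref{prop:core}(c) gives $G^*(\Gamma_F)\cap M=G^*(\Gamma_A)\cap M$. Using (\ref{eq:idle}) once more,
\[
\just(AT)=\Th(G^*(\Gamma_F)\cup A)=\Th(G^*(\Gamma_A)\cup A)=\Th(G^*(\Gamma)).\qedhere
\]
\end{proof}

\begin{example}\label{ex:witness}
Take the rules $j:{}\To p\wedge\neg n(j)$, $k:{}\To\neg p\wedge\neg n(k)$ and $f:{}\To q$, and no axioms. Two witnesses contradict each other and admit that they are unreliable, while a third speaks on another matter. The pair $(\{j,k\},\{j,k\})$ forms a quarantine, and only supersets of $\{j,k\}$ attack $f$. So $f$ is safe at $\emptyset$, and $q$ is justified.
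\end{example}

\subsection{Cumulativity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We use Proposition~\ref{prop:decode} throughout. \textbf{[Ref, RW]} Every set $\Th(S)$ contains the axioms and is closed under strict rules. \textbf{[LLE]} Equivalent axioms give the same operator $\Th$, and hence the same system. For the same reason, adding $\alpha\wedge\beta$ has the same effect as adding $\alpha$ and $\beta$. \textbf{[Cut, CM]} Let $G^*=G^*(\Gamma_{AT})$ and $\beta\in\Th(G^*)$. Let $\Th'$ be the operator of $AT+\beta$. Then
\[
\Th(S)\subseteq\Th'(S)\subseteq\Th(S\cup G^*)\qquad\text{for all }S,
\]
so $\Gamma_{AT}(S)\subseteq\Gamma_{AT+\beta}(S)\subseteq\Gamma_{AT}(S\cup G^*)$. By Proposition~\ref{prop:core}(d), $G^*(\Gamma_{AT+\beta})=G^*$. Therefore $\just(AT+\beta)=\Th'(G^*)=\Th(G^*)=\just(AT)$.
\end{proof}

Cut and CM also hold when a conclusion is recorded as a defeasible premise.

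\begin{proposition}
Let $\beta\in\just(AT)$. Let $AT'$ be a theory obtained by adding a rule $e:{}\To\beta$ whose name occurs in neither $AT$ nor $\beta$. Then $\just(AT')=\just(AT)$.
\end{proposition}
\begin{proof}
Let $G^*=G^*(\Gamma_{AT})$, and let $\Th'$ be the operator of $AT'$. Then
\[
\Th(S\setminus\{e\})\subseteq\Th'(S)\subseteq\Th((S\setminus\{e\})\cup G^*).
\]
Define a system on $\R_d\cup\{e\}$ by letting $\Gamma(S)$ be $\Gamma_{AT}(S\setminus\{e\})$, with $e$ added when $\Th(S\setminus\{e\})=\lang$. By Proposition~\ref{prop:core}(c), $G^*(\Gamma)\setminus\{e\}=G^*$. If $e\in\Gamma_{AT'}(S)$, then $\Th((S\setminus\{e\})\cup G^*)$ contains $\neg\beta$ or $\neg n(e)$. It also contains $\beta$, and $n(e)$ is new, so it equals $\lang$. Hence $\Gamma(S)\subseteq\Gamma_{AT'}(S)\subseteq\Gamma(S\cup G^*(\Gamma))$ for all $S$. By Proposition~\ref{prop:core}(d), $\just(AT')=\Th'(G^*(\Gamma))=\Th(G^*)$.
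\end{proof}

\section{The Rationality Postulates}\label{sec:post}

The three propositions in this section prove Theorem~\ref{thm:main}(3).

\subsection{Closure and Consistency}

\begin{proposition}\label{prop:cons}
Closure, direct consistency and indirect consistency hold for consistent theories.
\end{proposition}
\begin{proof}
If $y'$ is a sub-argument of $y$ then $v(y')\subseteq v(y)$, so the extension is closed under sub-arguments. Its set of conclusions is $\Th(G^*)$, where $G^*=G^*(\Gamma_{AT})$, and this set is closed under strict rules. If it contains contradictory formulas then it is $\lang$, and $\Gamma_{AT}(G^*)=\R_d$. Proposition~\ref{prop:core}(a) then forces $G^*=\emptyset$, so the theory is inconsistent.
\end{proof}

\subsection{Non-interference}

\begin{proposition}
If $AT_1$ and $AT_2$ are consistent and disjoint, then
\[
\just(AT_1\cup AT_2)=\Cn\big(\just(AT_1)\cup\just(AT_2)\big).
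\]
In particular, non-interference holds.
\end{proposition}
\begin{proof}
Let $\Th_i,\Gamma_i$ belong to $AT_i$, and $\Th,\Gamma$ to the union. For a set $S$ of defeasible rules, let $S_i$ be its part in $AT_i$. The set $\Th_i(S_i)$ is generated under $\Cn$ by formulas over $\atoms(AT_i)$. If $\Th_1(S_1)$ and $\Th_2(S_2)$ are both consistent, valuations for them can be combined. The closure of their union under $\Cn$ is then consistent and has no new formulas over $\atoms(AT_1)$ or $\atoms(AT_2)$, so no further rule applies. Therefore
\begin{equation}\label{eq:split}
\Th(S)=\Cn(\Th_1(S_1)\cup\Th_2(S_2)),
\end{equation}
and $\Gamma(S)=\Gamma_1(S_1)\cup\Gamma_2(S_2)$. If one of the two sets is inconsistent, (\ref{eq:split}) holds trivially.

Let $G=G_1\cup G_2$ with $G_i\subseteq G^*(\Gamma_i)$. Each $\Th_i(G_i)$ is consistent by Proposition~\ref{prop:cons}. Let $(O,\Delta)$ be the reduct of $\Gamma$ at $G$, and $(O_i,\Delta_i)$ that of $\Gamma_i$ at $G_i$. Then $O=O_1\cup O_2$. Moreover $(O_i,\Delta_i)$ is the restriction of $(O,\Delta)$ to $O_i$: for $S\subseteq O_i$ this follows from the previous paragraph if $\Th_i(G_i\cup S)$ is consistent, and otherwise $S$ attacks all of $O_i$ in both systems.

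We claim that $t\in O_1$ is safe in $(O,\Delta)$ iff it is safe in $(O_1,\Delta_1)$. The ``only if'' part is Lemma~\ref{lem:restrict}. For the converse, put
\[
\mathcal{E}_i=\{(X,O_i)\mid X\subseteq O_i\text{ is finite and }\Th_i(G_i\cup X)=\lang\}.
\]
This is a quarantine of $(O_i,\Delta_i)$, since (\ref{eq:quar}) is trivial for the zone $O_i$. Let $\Q^\circ$ be the quarantine of Lemma~\ref{lem:basic} for $(O_1,\Delta_1)$, and let $\Q=\Q^\circ\cup\mathcal{E}_2$. Suppose that $S\subseteq O$ is $\Q$-clean. Then $S_1$ is clean in $(O_1,\Delta_1)$, and in particular $\mathcal{E}_1$-clean, while $S_2$ is $\mathcal{E}_2$-clean. So both sets $\Th_i(G_i\cup S_i)$ are consistent, and
\[
\Delta(S)=\Delta_1(S_1)\cup\Delta_2(S_2).
\]
Condition (\ref{eq:quar}) for $\Q$ now follows from (\ref{eq:quar}) for $\Q^\circ$ and for $\mathcal{E}_2$, so $\Q$ is a quarantine of $(O,\Delta)$. If $t$ is safe in $(O_1,\Delta_1)$, then by Lemma~\ref{lem:basic}(c) it lies in no zone of $\Q$ and no $\Q$-clean set attacks it. This proves the claim, and the same holds for $O_2$.

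It follows that a complete run for $\Gamma_1$, continued by the steps of a complete run for $\Gamma_2$, is a complete run for $\Gamma$. So $G^*(\Gamma)=G^*(\Gamma_1)\cup G^*(\Gamma_2)$. The result follows from Proposition~\ref{prop:decode} and the first paragraph.
\end{proof}

\subsection{Crash-resistance}

\begin{proposition}
Crash-resistance holds for consistent theories.
\end{proposition}
\begin{proof}
Let $p\notin\atoms(AT)$. If no disjoint theory changed the justified conclusions, then Ref would put both $p$ and $\neg p$ in $\just(AT)$. This contradicts Proposition~\ref{prop:cons}.
\end{proof}

\section{Limits on Strengthening \aspic}\label{sec:limits}

The quarantine extension need not defend itself. It lets a contradiction block the rules on which it depends, and it takes no account of preferences. We consider these three features in turn.

\subsection{Admissibility}

The following observation is essentially Caminada's \cite{Cam05}.

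\begin{proposition}\label{prop:adm}
No semantics whose extensions are all admissible, and which accepts every argument of an attack-free framework, satisfies both direct consistency and non-interference.
\end{proposition}
\begin{proof}
Consider Example~\ref{ex:witness}. The theory with the single rule $f$ has no attacks, so it justifies $q$. In the full theory, any argument using $j$ is undercut by an argument that uses only $j$, and whatever attacks the latter also attacks the former. So no admissible set uses $j$, and likewise none uses $k$. The argument for $\neg q$ built from $j$ and $k$ is then attacked by no admissible set, so none uses $f$. By consistency there is an extension, and it has no argument for $q$.
\end{proof}

\subsection{Directional Non-interference}

One might hope that a conflict about new matters never disturbs old conclusions, even when the conflicting rules depend on those conclusions.

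\begin{definition}
$\just$ satisfies \emph{directional non-interference} if, whenever we add to a consistent theory $AT$ defeasible rules whose heads are literals over atoms outside $\atoms(AT)$, the justified formulas over $\atoms(AT)$ remain justified.
\end{definition}

The next result makes no assumption about how $\just$ is computed. It applies to any notion of argument, attack or extension.

\begin{theorem}\label{thm:dir}
Let $\just$ be any map from theories to sets of formulas. Suppose that it satisfies RW, Cut and CM, and that for consistent $AT$ the set $\just(AT)$ includes the grounded conclusions and has no contradictory formulas. Then it violates directional non-interference.
\end{theorem}
\begin{proof}
For $i=1,2$ take the rules
\[
s_i:{}\To u_i\quad\text{with name }m_i,\qquad\qquad r_i:\neg m_i\To\neg u_i\quad\text{with a new name}.
\]
Witness $i$ asserts $u_i$, and if that witness is discredited we presume the opposite. Let $w_1=(u_1\supset\neg m_2)$ and $w_2=(u_2\supset\neg m_1)$. Let $AT$ have these four rules, no axioms, and $\R_0=\emptyset$. Assume directional non-interference.

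The theory with axiom $w_1$ and rules $s_1,r_1$ has no attacks, so it justifies $\phi=u_1\wedge\neg m_2$. The atom $u_2$ does not occur in it. Adding $s_2$ and $r_2$ therefore gives $\phi\in\just(AT+w_1)$.

In $AT+w_1+\phi$, a strict argument undercuts every argument that uses $s_2$. The conclusions of the remaining arguments form $\Cn(u_1,\neg m_2,\neg u_2)$, so none of them attacks $r_2$. Hence $\neg u_2$ is a grounded conclusion of that theory. By Cut, $\neg u_2\in\just(AT+w_1)$.

By RW, $u_1$ and $w_2$ are also in $\just(AT+w_1)$. By CM, $u_1$ and $\neg u_2$ are in $\just(AT+w_1+w_2)$. The same reasoning with the indices exchanged puts $u_2$ in this set. Since $AT+w_1+w_2$ is consistent, this is a contradiction.
\end{proof}

The same theory shows the cost of the remedy of \cite{WP15}.

\begin{proposition}\label{prop:lite}
Suppose that we delete every argument whose sub-arguments have jointly inconsistent conclusions. Then CM fails under any semantics that selects a non-empty set of complete extensions.
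\end{proposition}
\begin{proof}
In $AT+w_1$, no remaining argument uses both $s_2$ and $r_2$. So none concludes $\neg m_1$, none uses $r_1$, and none attacks $s_1$. The argument for $\neg m_2$ is thus unattacked. It attacks all arguments using $s_2$, and these include all attackers of $r_2$. Hence $\neg u_2$ and $w_2$ are grounded conclusions. By symmetry, $u_2$ and $w_1$ are grounded conclusions of $AT+w_2$. CM would make both $u_2$ and $\neg u_2$ justified in $AT+w_1+w_2$. But there every remaining argument for $u_2$ uses $s_2$, and so is attacked by every argument for $\neg u_2$.
\end{proof}

\subsection{Preferences}\label{sec:pref}

With preferences, a semantics is applied to the graph of \emph{defeats} \cite{MP13}. An undercut is always a defeat. A rebuttal is a defeat unless the attacker is strictly less preferred than the sub-argument that it rebuts. We consider reasonable orderings, and use only the fact that extending an argument by a strict rule with one premise leaves its strength unchanged.

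\begin{theorem}\label{thm:pref}
Let $AT$ consist of two named rules $r:{}\To p$ and $s:{}\To\neg p$. Suppose that in $AT$, and after adding axioms, the ordering is reasonable and prefers the argument $[{}\To p]$ to $[{}\To\neg p]$. No semantics on defeat graphs that satisfies RW, CM, direct consistency and closure under sub-arguments justifies $p$ in $AT$.
\end{theorem}
\begin{proof}
Suppose that $p$ is justified. By RW, so is $\ell=(\neg p\supset\neg n(r))$. By CM, $p$ is justified in $AT+\ell$. In that theory let $U_r$ and $U_s$ be the sets of arguments using $r$ and $s$. The set of arguments defeated by a given argument is $\emptyset$, $U_r$ or $U_s$. Define the \emph{type} of an argument to be the set of defeasible rules that it uses, paired with the set that it defeats. The types determine the graph.

We have $\Th(\emptyset)=\Cn(\ell)$, $\Th(\{r\})=\Cn(p)$, $\Th(\{s\})=\Cn(\neg p,\neg n(r))$ and $\Th(\{r,s\})=\lang$. So the types that occur are
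\[
(\emptyset,\emptyset),\quad(\{r\},\emptyset),\quad(\{s\},\emptyset),\quad(\{r,s\},\emptyset),\quad(\{r\},U_s),\quad(\{s\},U_r),\quad(\{r,s\},U_r),\quad(\{r,s\},U_s).
\]
The fifth arises from the rebuttal by $[{}\To p]$, and the last three from undercuts. Repeated strict steps $\phi\to\phi$ show that each type has a countably infinite number of arguments. The list is symmetric in $r$ and $s$, so the graph has an automorphism that exchanges $U_r$ and $U_s$.

Every argument for $p$ uses $r$, so every extension meets $U_r$. By invariance, every extension also meets $U_s$. Closure under sub-arguments then makes both $p$ and $\neg p$ justified, contradicting direct consistency.
\end{proof}

\subsection{Discussion}

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & Standard graph & Admissible & Non-interference & CM\\
\hline
Grounded semantics & Y & Y & N & Y\\
Inconsistent arguments deleted & N & Y & Y & N\\
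Quarantine semantics & Y & N & Y & Y\\
\end{tabular}
\caption{Three treatments of classical \aspic\ without preferences. The Y entries for non-interference and CM in the first two rows are due to \cite{WP15} and \cite{BS18} respectively.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} summarises the position. Theorem~\ref{thm:dir} explains why the quarantine semantics is more cautious than deletion. A rule that helps to defeat a contradiction cannot always be accepted, because a recorded conclusion may give the defeated side a way to strike back. We do not claim that the semantics is the strongest one with the properties of Theorem~\ref{thm:main}. It does give the expected answer for a classical knowledge base, namely the free consequences of \cite{BDP97}.

\begin{proposition}
Let $AT$ be consistent, with $\R_0=\emptyset$. Suppose that all defeasible rules have empty bodies and that names occur nowhere else. Call a set of rules inconsistent if its heads are inconsistent with $\K$. Then $G^*(\Gamma_{AT})$ consists of the rules that belong to no minimal inconsistent set.
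\end{proposition}
\begin{proof}
In the reduct at $\emptyset$, let $Z$ be the union of the minimal inconsistent sets, and pair each of these sets with $Z$. The clean sets for this family are the consistent ones. If a consistent $S$ attacks $t$, then $S\cup\{t\}$ includes a minimal inconsistent set containing $t$. So $t\in Z$ and $S\cap Z$ attacks $t$. The family is therefore a quarantine, and all points of the reduct outside $Z$ are safe. Conversely, a rule in a minimal inconsistent set is missing from some maximal consistent set $S$. We have $\Gamma_{AT}(S)=\R_d\setminus S$, so Proposition~\ref{prop:core}(b) applies.
\end{proof}

\section{Related Work}

Caminada \cite{Cam05} analysed the contamination problem, and Wu and Podlaszewski \cite{WP15} obtained all five postulates by deleting inconsistent arguments. Grooters and Prakken \cite{GP14} weaken the logic behind the strict rules. Heyninck and Stra{\ss}er \cite{HS17} generalise rebuttal, and D'Agostino and Modgil \cite{DM20} use dialectical forms of argument and defeat. Most recently, Cramer and Friese \cite{CF26} obtained the five postulates with undercuts and preferences, using generalised rebuttals and an explicit support relation. Standard \aspic\ is known to satisfy non-interference in a fragment without undercuts \cite{HS21}. Several of these systems handle preferences and multiple extensions, which ours does not. We know of no earlier semantics that gives non-interference on the standard graph with classical strict rules and undercuts. Nor do we know of an earlier system that combines these two features with non-interference and cumulativity.

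The closest work is that of Borg and Stra{\ss}er \cite{BS18}, who study non-interference and cumulativity together. They prove that the grounded semantics is cumulative in a general setting. They obtain both properties when the underlying logic satisfies a relevance condition, or when supports are consistent and conflicts contrapose. Classical logic fails the relevance condition, and undercuts do not contrapose. Cumulativity of the well-founded semantics is treated in \cite{Dix95}, and that of assumption-based argumentation in \cite{CT15}. The idea of replacing a recorded conclusion by its derivation, which gives the inclusions in our proof of Cut and CM, comes from this line of work.

The feedback in Theorem~\ref{thm:dir} resembles Makinson's counterexample to CM in default logic \cite{Mak94}. That example concerns particular formalisms, whereas the theorem covers all that meet its hypotheses. Directional non-interference is a relative of relevance \cite{Dix95} and directionality \cite{BG07}, which also suggested condition~(\ref{eq:quar}). Dung \cite{Dung16} studies a credulous form of cumulativity for different attack relations with priorities. Theorem~\ref{thm:pref} instead fixes the \aspic\ defeat relation and ranges over semantics.

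Finally, weak admissibility \cite{BBU20} also uses reducts and also discounts attacks by self-defeating arguments. What is particular to our semantics is that a self-defeating set keeps its force within its zone. This is what makes Lemma~\ref{lem:transfer}, and hence cumulativity, hold.

\section{Conclusions}

For classical \aspic\ without preferences, and with the naming conventions of Definition~\ref{def:theory}, the axioms of cumulative reasoning and the five rationality postulates can be satisfied together. It is enough to strengthen the grounded semantics, leaving arguments and attacks as they are. For this class of theories, that gives a positive answer to the question of \cite{LOP17} about strengthening \aspic. We also showed that admissibility must be given up, that directional non-interference cannot be added, and that no such semantics can settle even the simplest prioritised conflict between named rules on the standard defeat graph.

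Two questions remain open. One is whether there is a strongest semantics with the properties of Theorem~\ref{thm:main}. The other is whether a different defeat relation allows the theorem to be extended to preferences.

\end{document}
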